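# Learning Probability Distributions in Any Dimension with One Brownian Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian who expects only that a probability density has small gradients is led to a free field theory, and beyond one dimension this theory is ultraviolet divergent. We show that one can learn without adding either derivatives or a cutoff. As the prior we take the occupation measure of a Brownian path of random duration, which is a singular measure in every dimension $D\ge2$. Consider densities on the torus that are bounded above and away from zero and have a square integrable gradient. From $N$ samples the Bayes estimate converges in Hellinger distance at the minimax rate $N^{-1/(D+2)}$ if $D\le3$, and within a logarithm of this rate if $D=4$. If $D\ge5$ the rate is $N^{-1/(2D-2)}$, and this is exact for every nonuniform density in the class. The same prior adapts to lower smoothness. The proof controls the full $N$-point function, with no semiclassical approximation.

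---

We record the positions of $N$ particles in a box and want to predict where the next one will be found. Suppose we believe only that their density has no large gradients. Can Bayes' rule turn this belief into a prediction, without our choosing a smallest length by hand?

Bialek, Callan and Strong [1] posed this as a problem in field theory. A prior on distributions $Q$ has correlation functions $m_N=\langle Q(x_1)\cdots Q(x_N)\rangle$, and the estimate from samples $X_1,\dots,X_N$ is
$$Q_{\rm est}(x)=\frac{m_{N+1}(X_1,\dots,X_N,x)}{m_N(X_1,\dots,X_N)}. \tag{1}$$
In one dimension they took $\ln Q$ to be a free field and averaged over its stiffness $\ell$. They found semiclassically that the data select $\ell\propto N^{1/3}$, leaving errors of order $N^{-1/3}$. In $D$ dimensions they argued that the action needs derivatives of order greater than $D/2$, since otherwise $Q$ has no values at points. This form of the curse of dimensionality excludes the plain gradient penalty already in the plane.

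Equation (1), however, does not require $Q$ to have values at points. It requires only that $N$ samples from the same random $Q$ have a joint density $m_N$. We use this freedom to give a first-derivative theory that learns in every dimension.

Let $W$ be a standard Brownian motion in $\mathbb R^D$, started uniformly in the unit cube and observed on the unit torus. The prior is
$$Q=\frac1\ell\int_0^\ell\delta_{W_t}\,dt. \tag{2}$$
We assume throughout that $\ell$ is independent of $W$, and that $\ln\ell$ has a fixed density $\pi$ with $\ln\pi$ Lipschitz. The distribution $d\ell/(1+\ell)^2$ is an example. Nothing in the prior depends on $N$.

To see the field theory, let $p_t$ be the heat kernel on the torus and introduce the free propagator
$$K_\tau=\frac1\tau\int_0^\infty e^{-t/\tau}p_t\,dt=(1-\tfrac\tau2\partial^2)^{-1}.$$
Suppose for a moment that $\ell=\tau\Gamma$, with $\tau$ fixed and $\Gamma$ a gamma variable of shape $N+1$. The gaps between the sampling times are then independent exponentials, and the $N$-point function is a sum over orderings,
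$$m_N^\tau(x_1,\dots,x_N)=\frac1{N!}\sum_{\sigma}\prod_{j=1}^{N-1}K_\tau(x_{\sigma(j+1)}-x_{\sigma(j)}). \tag{3}$$
This is Wick's theorem for $Q\propto|\psi|^2$, with one open line and all closed loops removed, as for a free field with zero components [2]. The divergent loops $K_\tau(0)$ never appear. At large $\ell$ the large deviation action is $\frac\ell8\int Q\,(\partial\ln Q)^2$, the Fisher information penalty [3]. These remarks motivate the model, but the proofs use only (2) and (3).

Now let the samples be independent with a density $P$ such that, for some $0<\beta\le1$,
$$|\ln P|\le L,\qquad \|P(\cdot+y)-P\|\le L|y|^\beta\quad\text{for all }y. \tag{4}$$
Unmarked norms and inner products are those of $L^2$. For $\beta=1$, condition (4) asks that $\ln P$ be bounded and have finite kinetic energy. With $g=\sqrt P$, define
$$b(\tau)=\langle g,g-K_\tau*g\rangle=\tfrac12\iint K_\tau(x-y)\,[g(x)-g(y)]^2 .$$
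This function is increasing, $b(\tau)\le\min(1,C\tau^\beta)$, and $\langle P,P-K_\tau*P\rangle\le Cb(\tau)$.

We measure errors by $H^2(Q,P)=\int(\sqrt Q-\sqrt P)^2$ and by
$$R_N=\mathbb E\ln\frac{\prod_iP(X_i)}{m_N(X_1,\dots,X_N)}.$$
By (1), $R_N$ is the total expected Kullback–Leibler error of the first $N$ predictions.

**Theorem.** *Let $D\ge1$ and let $P$ satisfy (4). Put*
$$\mu=\frac{\beta}{D+\beta\max(2,D-2)},\qquad \ell_*=N^{1-2\mu/\beta},$$
*and let $\lambda=\ln N$ if $D=4$ and $\lambda=1$ otherwise.*

*(a) For all $N\ge2$, with $C$ depending only on $D,\beta,L,\pi$,*
$$R_N\le C\lambda N^{1-2\mu},\qquad \mathbb E\,H^2(Q_{\rm est},P)\le C\lambda^2N^{-2\mu}.$$

*(b) Suppose also that $\inf_{\tau\le1}b(\tau)/\tau^\beta>0$. Then $R_N\ge cN^{1-2\mu}$ for large $N$, where $c>0$ may depend on $P$. If $D\neq4$ and $\ell$ is drawn from its posterior, $\ln(\ell/\ell_*)$ is bounded in probability. If $D\ge5$, then $\mathbb E\,H^2(Q_{\rm est},P)\ge cN^{-2\mu}$ for large $N$.*

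When $\beta=1$, the condition in (b) holds for every nonuniform $P$, since one nonzero Fourier mode of $g$ suffices. The minimax exponent for the class (4) is $\beta/(D+2\beta)$ [4]. So for $D\le3$ a single prior is minimax for all $\beta\le1$, with no logarithmic loss.

Later work on the theory of [1] retained an ultraviolet convergent action or a grid [5]. Adaptive rates are also known for many priors that live on densities [6]. Their proofs need prior mass near $P$ in Kullback–Leibler divergence. Here there is none: for $D\ge2$ the Brownian path has zero volume, so every draw from the prior or the posterior is at maximal Hellinger distance from $P$. For priors on singular measures, the general results known to us concern weak metrics [7]. The closest constructions are described in [8]. We will therefore work directly with (3).

We first reduce the theorem to three estimates. Constants $c,C>0$ may change from line to line, and we may assume that $N$ is large. Write
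$$\varepsilon=N^{-\mu},\qquad\tau_*=\ell_*/N,\qquad\theta=2/\max(2,D-2),$$
$$v(\tau)=\min\Big\{1,\ \big[N\min(\tau,\tau_*)^{D/2}\big]^{-\theta}\Big\}.$$
Then $v(\tau)\ge v(\tau_*)=\tau_*^\beta=\varepsilon^2$, and $N\varepsilon^2$ is a positive power of $N$. The quantity $Nb$ will play the role of the kinetic energy, and $Nv$ that of the Occam factor.

Generate $\ell$, $W$ and $N$ uniform sampling times from the prior. Order the times as $0=t_0<t_1<\dots<t_N<t_{N+1}=\ell$, and put $Y_j=W_{t_j}$. The data are a random rearrangement of $Y_1,\dots,Y_N$, read on the torus. Add an independent gamma variable $\Gamma$ of shape $N+1$, and define
$$\tau=\ell/\Gamma,\qquad T_j=(t_{j+1}-t_j)/\tau\quad(0\le j\le N).$$
The $T_j$ are independent unit exponentials, independent of $\ell$, with sum $\Gamma$. We use two modifications of this joint law.

- The law $\mathbb P$, with expectation $\mathbb E$, is obtained by multiplying by $\prod_iP(X_i)/m_N(X)$. The data are now independent samples from $P$, everything else follows the posterior, and $\Gamma$ keeps its distribution.
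- The law $\mathbb M$ is obtained by multiplying by $\pi(\ln\tau)/\pi(\ln\ell)$. Now $\tau$ is independent of the $T_j$. Given $\tau$, the $Y_j$ form a random walk with step density $K_\tau$.

Put $R=R_N+\ln N$. The relative entropy of $\mathbb P$ with respect to $\mathbb M$ is at most $R_N+C\,\mathbb E|\ln\Gamma|\le CR$. The entropy inequality [9] therefore gives
$$\mathbb EF\le CR+\ln\mathbb E_{\mathbb M}e^F \tag{5}$$
for every random variable $F$ that is bounded below. We shall prove
$$R_N\le C\lambda N\varepsilon^2, \tag{6}$$
$$\mathbb E\big[b(\tau)+v(\tau)\mathbf 1_{\tau\le\tau_*}\big]\le CR/N, \tag{7}$$
$$\mathbb E\,H^2(Q_{\rm est},P)\le C\,\mathbb E[b(\tau)+\lambda v(\tau)]+CR/N. \tag{8}$$
Since $v=\varepsilon^2$ for $\tau>\tau_*$, these imply part (a).

Why should one path be able to explain independent samples? This is the content of (6). We will bound the sum over paths below by a sum over collections of loops, and compare that sum with a permanent.

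If $\ell=\tau\Gamma$ with $\tau\in[N^{-2},1]$ fixed, the density of $\ln\ell$ is $z^{N+1}e^{-z}/N!$, where $z=\ell/\tau$. By the Lipschitz assumption this is at most $N^C\pi(\ln\ell)$. Hence
$$m_N\ge N^{-C}m_N^\tau. \tag{9}$$
Taking $\tau=1$ shows that $m_N\ge e^{-CN}$ everywhere. For the rest of the proof of (6) we fix $\tau=\tau_*$ and write $K=K_\tau$.

Divide the torus into $J=s^{-D}$ cubic cells of side $s=1/\lceil\tau^{-1/2}\rceil$, and put $n=N/J$. Then $n^{-\theta}$ is of order $\varepsilon^2$, and $J\le CN\varepsilon^2$. With $u=|x|/s$, the Gaussian formula for $p_t$ gives
$$cJe^{-Cu}\le K(x)\le CJu^{-a}e^{-cu}, \tag{10}$$
where $a=D-2$ for $D\ge3$ and we may take $a=1/4$ for $D\le2$. In all cases $D/a-1\ge\theta$.

Let $k=\min(K,\eta N)$, where the small constant $\eta$ will be fixed below. Then $k\le CJq\,e^{-cu}$ with $q=\min(n,u^{-a})$. Radial integration gives
$$\int(K-k)\le C\varepsilon^2,\qquad \|k\|^2\le C\int J^2q^2e^{-cu}\,dx\le C\lambda N\varepsilon^2. \tag{11}$$
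Indeed, the last integral is of order $J$, $J\ln n$ or $Jn^{2-D/a}$ according as $D<4$, $D=4$ or $D>4$.

Number the cells so that consecutive ones are adjacent, and call their centers $z_1,\dots,z_J$. For $r<J$ put $\varphi_r(x)=c_0\sqrt J\,e^{-C_0|x-z_r|/s}$, and let $K^0(x,y)=\sum_r\varphi_r(x)\varphi_r(y)$. If $C_0$ is large and $c_0$ small, (10) and the triangle inequality give
$$cJe^{-C_0|x-y|/s}\le K^0(x,y)\le K(x-y).$$
Write $K=K^0+K^1$ and expand any product of propagators. Each link is then either a factor $K^1$ or a passage through one of the *hubs* $r=1,\dots,J-1$.

For a cycle $\gamma$ of data points, let $w^*(\gamma)$ be the sum of the terms around $\gamma$ that pass through at least one hub. For a cycle of length one this is $K^0(X_i,X_i)$. Call $I=(i_1,\dots,i_J)$ a *backbone* if $X_{i_r}$ lies in cell $r$ for each $r$. We claim that
$$N!\,m_N^\tau(X)\ge(cJ)^J\sum_I\ \sum_{\sigma\in{\rm Sym}(I^c)}\ \prod_{\gamma\text{ a cycle of }\sigma}w^*(\gamma), \tag{12}$$
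where $I^c$ is the set of indices outside $I$.

The proof is the last-exit construction of Euler trails [10]. Fix $I$, take a term in the expansion of the inner sum, and cut its cycles at the hubs. This gives a set of directed segments from hub to hub, with the same number $d_r$ entering and leaving hub $r$. Exactly $\prod_rd_r!$ terms give this set of segments, and they have equal weight.

There are also $\prod_rd_r!$ ways of ordering the outgoing segments at every hub. For each of them, build a path as follows. Start at $X_{i_1}$ and go to hub 1. On reaching hub $r$, leave by its next unused segment. If none remains, go to $X_{i_{r+1}}$ and then to hub $r+1$; for $r=J-1$, stop at $X_{i_J}$.

Since the degrees balance, the path cannot get stuck at a hub, so it ends at $X_{i_J}$. All exits from hub $J-1$ have then been used. So have all its entrances, including the last exit from hub $J-2$. By downward induction every segment has been used, and we have a term of the expansion of (3).

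This term determines $I$, through its first point and its last exits from the hubs. It then determines the segments and their orderings, so no term is counted twice. The backbone contributes the extra weight $\prod_{r<J}\varphi_r(X_{i_r})\varphi_r(X_{i_{r+1}})\ge(cJ)^J$. This proves (12).

To compare (12) with a permanent we must remove the requirement that every cycle meet a hub. Very close pairs form cycles that rarely do so, and we first suppress them by random orientations. Choose $k_0=c_1J$ so that $k(x-y)\ge k_0$ within each cell. For large $N$, $c_1$ does not depend on $\eta$. Let $\omega_{ij}=-\omega_{ji}$ be fair signs, independent for different pairs and independent of the data. Write $k_{ij}=k(X_i-X_j)$ and define
$$A_{ij}=\begin{cases}k_0,&i=j,\\ k_{ij}+\omega_{ij}(k_{ij}-k_0),&i\ne j\text{ in the same cell},\\ k_{ij},&\text{otherwise.}\end{cases}$$
Let $w(\gamma)$ be the product of the $A_{ij}$ around $\gamma$, averaged over the signs. For cycles of length at least two it equals the product of the $k_{ij}$, with one exception. A cycle of length two inside a cell has weight $k_0(2k_{ij}-k_0)\le\min(k_{ij}^2,2k_0k_{ij})$.

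Now interpolate, setting
$$Z_t=\frac{J^J}{N!\prod_iP(X_i)}\sum_I\sum_{\sigma\in{\rm Sym}(I^c)}\prod_\gamma w(\gamma)^{1-t}w^*(\gamma)^t.$$
By (12) and Hölder's inequality, for $\delta>0$,
$$\frac{m_N^\tau(X)}{\prod_iP(X_i)}\ge c^JZ_1\ge c^J\,Z_0^{1+1/\delta}\,Z_{-\delta}^{-1/\delta}. \tag{13}$$
We need an upper bound on $Z_{-\delta}$ and a lower bound on $Z_0$.

For the upper bound, the mean suffices. Let $a_l$ be the Lebesgue integral of $w^{1+\delta}(w^*)^{-\delta}$ over the positions in a cycle of length $l$. The factors of $P$ cancel, and each backbone point contributes a volume $1/J$. The exponential formula for permutations gives
$$\mathbb EZ_{-\delta}=\frac1{(N-J)!}\sum_{\sigma\in{\rm Sym}(N-J)}\prod_\gamma a_{|\gamma|}\le\exp\sum_{l\le N}\frac{a_l}l .$$
Clearly $a_1\le CJ$. For $l\ge2$, keep only those terms of $w^*$ whose first link passes through a hub. This gives $w/w^*\le Cq\,e^{C_0u}$, where $u$ is the scaled length of that link.

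Fix $\delta\le\theta/4$ small enough that both $k$ and $kq^\delta e^{\delta C_0u}$ are at most $C\tilde k$, where $\tilde k=Jq^{1+\delta}e^{-cu/2}$. Then $a\delta\le1$ and $\|\tilde k\|_1\le C$. There are three cases.

- Let $l=2$. Pairs within a cell contribute at most $Ck_0\|\tilde k\|_1\le CJ$. At a given separation, the fraction of positions that put the pair in different cells is at most $\min(1,Du)$. This absorbs the factor $q^\delta$, so (11) gives $a_2\le C\lambda N\varepsilon^2$.
- Let $3\le l\le D+1$. Young's convolution inequality and radial integration give
$$a_l\le C\|\tilde k\|_{3/2}^3\le CJ\big(1+n^{3/2+2\delta-D/a}\big)^2\le CJ+CNn^{4\delta-2\theta}\le CN\varepsilon^2.$$
- Let $l>D+1$. Then
$$a_l\le C\|K^{*(l-1)}\|_\infty=C\sum_{\nu\in\mathbb Z^D}\big(1+\tfrac\tau2|2\pi\nu|^2\big)^{1-l}\le C(1+Jl^{-D/2}).$$

Summing over $l$ and using Jensen's inequality,
$$\mathbb E\ln^+Z_{-\delta}\le C\lambda N\varepsilon^2. \tag{14}$$

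In $Z_0$, the sum over $\sigma$ is the sign average of the permanent of $A$ restricted to $I^c$. We use the van der Waerden inequality in the following form [11]. If $A'$ is a positive $m\times m$ matrix and $B$ is doubly stochastic, then
$$\ln\operatorname{per}A'\ge-m-\sum_{ij}\Big[\frac{(B_{ij}-A'_{ij})^2}{A'_{ij}}+B_{ij}-A'_{ij}\Big]. \tag{15}$$
We take $A'_{ij}=A_{ij}/(Ng_ig_j)$, with $g_i=g(X_i)$, and construct a nearby $B$.

Define a symmetric function $\rho$, with $\rho(x,x)=1$, by
$$K(x-y)\rho(x,y)=\frac1\tau\int_0^\infty dt\,e^{-t/\tau}\int dz\,\frac{p_{t/2}(x-z)\,p_{t/2}(z-y)}{(p_{t/2}*P)(z)}\qquad(x\ne y).$$
Then $e^{-L}\le\rho\le e^L$ and $\int K(x-y)\rho(x,y)P(y)\,dy=1$. The product $g(x)g(y)$ lies between $P(x)$ and $P(y)$, and
$$\iint p_{t/2}(x-z)\,[P(x)-(p_{t/2}*P)(z)]^2=\langle P,P-p_t*P\rangle.$$
Jensen's inequality in $(t,z)$ therefore gives
$$\iint K(x-y)\Big[\rho(x,y)-\frac1{g(x)g(y)}\Big]^2\le Cb(\tau)\le C\varepsilon^2. \tag{16}$$

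Let $B^0_{ij}=A_{ij}\rho(X_i,X_j)/N$, and call its row and column sums $1+\alpha_i$ and $1+\alpha_i'$. Given $X_i$, each is $k_0/N$ plus a sum of independent variables in $[0,2e^L\eta]$. By (11) it has mean $1+O(\varepsilon^2)$ and variance $O(\lambda\varepsilon^2)$.

This variance decays as a power of $N$. So for any fixed $\alpha_0>0$, Bennett's inequality [9] bounds the probabilities of $|\alpha_i|>\alpha_0$ and $|\alpha'_i|>\alpha_0$ by $N^{-4}$, once $\eta$ is small enough. Let $G$ be the event that all these errors are at most $\alpha_0$ and that every cell contains at least $e^{-L}n/2$ points. Since $n$ grows as a power of $N$, $G$ fails with probability at most $N^{-2}$.

On $G$, delete the rows and columns of any backbone. It has one point per cell, so by (10) each remaining row or column sum changes by at most $C'(\eta+1/n)$, with $C'$ independent of $\eta$. This is at most $\alpha_0$ if $\eta$ is small. The changes total at most $CJ$. The new errors $\tilde\alpha_i,\tilde\alpha_i'$ are thus at most $2\alpha_0$ in size, and
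$$\sum(\tilde\alpha_i^2+\tilde\alpha_i'^2)\le2\sum(\alpha_i^2+\alpha_i'^2)+CJ.$$

Because $B^0_{ij}=B^0_{ji}$ for points in different cells, $\tilde\alpha$ and $\tilde\alpha'$ have the same average $\bar\alpha_\square$ over the $n_\square$ remaining points of a cell $\square$. Put
$$B_{ij}=B^0_{ij}-\frac{\tilde\alpha_i+\tilde\alpha'_j-\bar\alpha_\square}{n_\square}\qquad(X_i,X_j\in\square),$$
and $B_{ij}=B^0_{ij}$ for points in different cells. All row and column sums are now one. Within cells $B^0_{ij}\ge c_1e^{-L}/n$, so $B$ is nonnegative if $\alpha_0$ is small in terms of $c_1$ and $L$. This fixes $\alpha_0$, and then $\eta$.

Within cells we also have $A'_{ij}\ge c/n$, and the deleted rows and columns of $A'$ have bounded sums. Hence, for every backbone, the sum in (15) is at most $C\Phi$, where
$$\Phi=J+\sum_i(\alpha_i^2+\alpha_i'^2)+\frac1N\sum_{ij}A_{ij}\Big[\rho(X_i,X_j)-\frac1{g_ig_j}\Big]^2+|N-S|,$$
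$$S=\sum_{i\ne j}A'_{ij}=\frac1N\sum_{i\ne j}\frac{k_{ij}}{g_ig_j}.$$
The mean of $S$ is $(N-1)\langle g,k*g\rangle=N+O(N\varepsilon^2)$. Its variance is at most $C\|k\|^2+CN\|k*g-g\|^2\le C\lambda N\varepsilon^2$. Together with (16), this shows that $\mathbb E\Phi\le C\lambda N\varepsilon^2$, where we average over the signs too.

On $G$ there are at least $(cn)^J$ backbones. For each of them, (15) bounds the permanent of $A$ on $I^c$ below by
$$(N/e)^{N-J}e^{-C\Phi}\prod_{i\notin I}P(X_i).$$
Stirling's formula now gives $Z_0\ge\mathbb E_\omega[\mathbf 1_Ge^{-C\Phi}]/(3\sqrt N)$.

Outside a set of data of probability $2N^{-2}$, the conditional probability of $G$ is at least $1/2$. For such data Jensen's inequality gives $-\ln Z_0\le C\ln N+C\,\mathbb E_\omega\Phi$. On the exceptional set we use $m_N\ge e^{-CN}$. Combining these bounds with (9), (13) and (14) proves (6).

Does the posterior find the right scale? Estimate (7) says that it avoids both large and small $\tau$. Large $\tau$ is excluded by the kinetic energy. Put $F_\tau=\sum_i\ln[g/(K_\tau*g)](X_i)$. Up to a bounded factor,
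$$e^{F_\tau}\quad\text{equals}\quad\prod_{j=1}^N\frac{g(Y_j)}{(K_\tau*g)(Y_{j-1})},$$
which has mean one under $\mathbb M$. So (5) gives $\mathbb E[F_\tau\mathbf 1_{\tau\ge N^{-2}}]\le CR$.

On the other hand, for each nonrandom $\tau$,
$$\mathbb E\,e^{Nb(\tau)-F_\tau}=e^{Nb(\tau)}[1-b(\tau)]^N\le1.$$
We have $\|K_\tau-K_{\tau'}\|_1\le2|\ln(\tau/\tau')|$ and $\|K_\tau-1\|_1\le C/\tau$. The functions $K_\tau*g$ with $\tau\ge N^{-2}$ therefore have a $1/N$-net of size $N^C$ in the supremum norm. Passing to the net changes $Nb-F_\tau$ by $O(1)$, so
$$\mathbb E\sup_{\tau\ge N^{-2}}[Nb(\tau)-F_\tau]_+\le C\ln N.$$
Thus $\mathbb E[b(\tau)\mathbf 1_{\tau\ge N^{-2}}]\le CR/N$. For smaller $\tau$ we have $b\le1=v$, so only the term $v$ in (7) remains.

Small $\tau$ is excluded because a short path produces more clustering than the data show. We claim that for each $\tau_0\in[N^{-2/D},\tau_*]$, with $v_0=v(\tau_0)$, there is a set of data $\mathcal A$ such that
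$$\mathbb P(\mathcal A^c)\le\frac C{Nv_0},\qquad\mathbb M(\mathcal A\mid\tau)\le Ce^{-cNv_0}\quad\text{for all }\tau\le\tau_0. \tag{17}$$
Granting this, round each $\tau\le\tau_*$ up to the nearest of the $O(\ln N)$ values $\tau_0=2^{-j}\tau_*\ge N^{-2/D}$. Then $v(\tau)\le Cv_0$. Applying (5) to $cNv_0\mathbf 1_{\mathcal A}\mathbf 1_{\tau\le\tau_*}$ bounds its mean by $CR$. The complements $\mathcal A^c$ contribute $O(\ln N)$ in total, and (7) follows.

For $D\ge4$ we prove (17) by counting close pairs. Let $r^2=\kappa v_0\tau_0$, with $\kappa$ a small constant, so that $Nr^D=\kappa^{D/2}v_0$. Under $\mathbb P$, the number of pairs within distance $r$ has mean at most $C\kappa^{D/2}Nv_0$. Its variance is at most $C(N^2r^D+N^3r^{2D})\le CNv_0$.

Under $\mathbb M$, given $\tau\le\tau_0$, each of the $N-1$ independent steps has duration less than $r^2$ and length less than $r$ with probability at least $c_2\kappa v_0$. Let $\mathcal A$ be the event that there are at most $c_2\kappa Nv_0/4$ close pairs. For small $\kappa$, Chebyshev's inequality and the binomial tail bound give (17).

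For $D\le3$ we use the fluctuations of a histogram. Take a new grid of $J$ cells of side $s$, with $J$ large. Fix $\ell$ and put $M=\ell/s^2$ and $\Sigma=\sum_\square|Q(\square)-P(\square)|$. We first show that under Wiener measure
$$\Pr\Big\{\Sigma\le c\min\big(1,\sqrt{J/M}\big)\Big\}\le Ce^{-cJ}, \tag{18}$$
with constants depending only on $D$ and $L$.

Suppose $M\le\kappa J$. If $\Sigma<1/2$, the path visits at least $e^{-L}J/2$ cells. It must then make $cJ$ successive displacements of size $s$ in the maximum norm. Their durations are $s^2$ times independent copies of a fixed positive variable. The exponential Markov inequality bounds the probability by $e^{M-cJ}$, which suffices for small $\kappa$.

Suppose $M>\kappa J$. Divide $[0,\ell]$ into $m=\lceil M\rceil$ equal blocks, and condition on $W$ at their endpoints. Except with probability $e^{-cm}$, at least half the blocks have displacement at most $2\sqrt D\,s$. Let $\nu_\square$ count those that start in $\square$. By Brownian scaling, such a bridge spends three quarters of its time in $\square$ with probability at least $c$. It spends three quarters of its time in an adjacent cell with probability at least $c$ as well.

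Thus $mQ(\square)$ is a sum of independent variables in $[0,1]$, whose mean and variance $\varsigma^2$ are both at least $c\nu_\square$. Its fourth central moment is at most $3\varsigma^4+\varsigma^2$. By Hölder's inequality, its mean absolute deviation from any constant is at least $c\sqrt{\nu_\square}$.

We use this bound when $\nu_\square\le Cm/J$. When $\nu_\square>Cm/J$, with $C$ large, the mean itself exceeds $mP(\square)$ by $c\nu_\square$. In both cases the conditional mean of $m|Q(\square)-P(\square)|$ is at least $c\nu_\square\sqrt{J/m}$. The conditional mean of $\Sigma$ is therefore at least $c\sqrt{J/m}$. Changing one bridge changes $\Sigma$ by at most $2/m$, so McDiarmid's inequality [9] gives (18).

Now choose $s=1/\lfloor(\Lambda\tau_0)^{-1/2}\rfloor$, with $\Lambda$ a large constant. Then $J$ is of order $Nv_0$, and $J\le N/\sqrt\Lambda$. Let $P_N$ be the empirical distribution of the data and put
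$$\mathcal A=\Big\{\sum_\square|P_N(\square)-P(\square)|\le2\sqrt{J/N}\Big\}.$$
For samples from any distribution, the $L^1$ error of the histogram has mean at most $\sqrt{J/N}$. By McDiarmid's inequality it exceeds twice this value with probability at most $e^{-J/2}$. Applied to $P$, this gives the first half of (17).

Applied to $Q$, it shows that under $\mathbb M$ the event $\mathcal A$ forces $\Sigma\le4\sqrt{J/N}$, except with probability $e^{-J/2}$. Also $\Gamma\le2N$ except with probability $e^{-cN}$, and then $M\le2N/\Lambda$. For large $\Lambda$, (18) gives the second half of (17). This completes the proof of (7).

We turn to the estimate itself. How can an average of singular measures be close to $P$? Let $\hat Q$ be the mean of $Q$ given $\tau$, the $T_j$ and the points $Y_j\in\mathbb R^D$. It is a normalized sum of occupation densities of Brownian bridges. Since $Q_{\rm est}=\mathbb E[\hat Q\mid X]$ and $H^2$ is convex, it is enough to prove (8) for $\hat Q$.

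Write $v=v(\tau)$. If $\tau<N^{-2/D}$, then $v=1$ and the bound $H^2\le2$ suffices. Otherwise $\tau^{-D/2}\le Nv^{1/\theta}$, and $p_t(0)\le C(1+t^{-D/2})$ gives
$$\int_v^\infty y\,e^{-y/4}\,p_{\tau y/2}(0)\,dy\le C\lambda Nv. \tag{19}$$

Consider the bridge from $Y_j$ to $Y_{j+1}$, omitting times within $v\tau$ of either end. Let $O_j$ be $1/\tau$ times its mean occupation density, and put $\bar O=N^{-1}\sum_{j=1}^NO_j$. The function $(\Gamma/N)\hat Q-\bar O$ is nonnegative and has mass at most $2v+T_0/N$. By (5), $\mathbb ET_0\le CR$. Hence
$$\mathbb E\,H^2(\hat Q,\bar O)\le C\,\mathbb Ev+CR/N. \tag{20}$$

At any time the bridge is Gaussian, with variance at least half the time to its nearer end. The inner product of translates of $p_t$ and $p_{t'}$ is at most $p_{t+t'}(0)$, which decreases in $t+t'$. So, whatever the endpoints, (19) gives
$$\int O_j\le T_j,\qquad\|O_j\|^2\le4\int_{v<y<T_j}y\,p_{\tau y/2}(0)\,dy\le C(1+T_j^2)\lambda Nv. \tag{21}$$

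Let $\mathbb E_j$ denote the average under $\mathbb M$ over the step leaving $Y_j$, given $\tau$ and the past. Averaging over the endpoint turns the bridge back into free Brownian motion. Thus
$$\mathbb E_jO_j=k_1(\cdot-Y_j),\qquad\mathbb E_j[T_je^{T_j/2}O_j]\le Ck_2(\cdot-Y_j), \tag{22}$$
where
$$k_1=e^{-v}\int_v^\infty e^{-y}p_{\tau y}\,dy,\qquad k_2=\int_v^\infty e^{-y/4}p_{\tau y}\,dy.$$
The difference between $\bar O$ and the kernel estimate $k_1*P_N$ is therefore a martingale sum under $\mathbb M$.

We control it against all test functions at once by averaging over a Gaussian test function [12]. Each $O_j$ is smooth, so for a generalized function $\zeta$ we can put $\xi_j=\langle\zeta,O_j\rangle$ and
$$\Psi(\zeta)=\sum_{j=1}^N\Big\{\min(\xi_j,1+T_j/2)-\mathbb E_j\xi_j-2\,\mathbb E_j[e^{T_j/2}\xi_j^2]\Big\},$$
with $\zeta$ held fixed inside $\mathbb E_j$. For $h\ge0$ we have $e^{\min(\xi,h)}\le1+\xi+\frac12e^h\xi^2$. Successive conditioning gives $\mathbb E_{\mathbb M}e^{\Psi(\zeta)}\le1$.

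Let $\zeta$ be independent white noise with covariance $1/N$, and put $F=\ln\mathbb E_\zeta e^{\Psi(\zeta)}$. Then $\mathbb EF_+\le CR$ by (5). The Cameron–Martin formula and Jensen's inequality give, simultaneously for all $f\in L^2$,
$$F\ge\mathbb E_\zeta\Psi(\zeta+f)-\tfrac N2\|f\|^2.$$

Take $|f|\le1/4$, so that $\langle f,O_j\rangle\le T_j/4$. By (21), the mean loss from the minimum in $\Psi$ is at most
$$\mathbb E_\zeta\big(\langle\zeta,O_j\rangle-1-T_j/4\big)_+\le\frac{\|O_j\|^2}{N(4+T_j)}\le C(1+T_j)\lambda v.$$
For the quadratic term we use $\langle f,O_j\rangle^2\le T_j\langle f^2,O_j\rangle$, together with (21) and (22). The result is
$$\langle\bar O-k_1*P_N,f\rangle\le\frac FN+\tfrac12\|f\|^2+C\langle k_2*P_N,f^2\rangle+C\lambda v(1+\Gamma/N).$$

Put $V=\|k_2*(P_N-P)\|^2$. Comparison of Fourier coefficients gives $\|k_1*(P_N-P)\|^2\le V$. Since $\|K_\tau-k_1\|_1\le2v$, we also have $\|k_1*P-P\|^2\le C(b+v)$. Consequently
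$$\langle\bar O-P,f\rangle-C\|f\|^2\le F/N+C\big[V+b(\tau)+\lambda v(1+\Gamma/N)\big]. \tag{23}$$
Maximize the left side pointwise over $|f|\le1/4$. Because $P\ge e^{-L}$, the maximum is at least
$$c\int\min\big(|\bar O-P|,|\bar O-P|^2\big)\ge cH^2(\bar O,P).$$

It remains to bound $V$, in which $\tau$ is correlated with the data. Let $\Delta(t)=\|p_{t/2}*(P_N-P)\|^2$, a decreasing function of $t$. Expand $N\Delta(t)$ as a double sum over the centered measures $\delta_{X_i}-P$. The diagonal part is at most $2p_t(0)$. The rest, $U_t$, satisfies $\mathbb EU_t^2\le C\|p_t\|^2\le Cp_t(0)$.

Let $\Xi$ be the sum of $U_t^2/p_t(0)$ over the values $t=2^{-j}$ in $[N^{-3}/2,1]$. Then $\mathbb E\Xi\le C\ln N$. From $U_t\le p_t(0)+U_t^2/p_t(0)$ and monotonicity we get $N\Delta(t)\le Cp_t(0)+\Xi$ for all $t\ge N^{-3}$. Since $v\tau\ge N^{-3}$, (19) yields
$$V\le\int_v^\infty y\,e^{-y/4}\Delta(\tau y)\,dy\le C\lambda v+C\Xi/N.$$
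Finally, $\mathbb E[v\Gamma/N]\le2\,\mathbb Ev+C/N$. Taking expectations in the maximized form of (23) and adding (20) proves (8). Part (a) is established.

Part (b) now follows quickly. Under its hypothesis, the variable averaged in (7) is at least $c\varepsilon^2$ for every $\tau$. Thus $R\ge cN\varepsilon^2$, and the same holds for $R_N$.

Let $D\neq4$ and fix $\Lambda>1$. For large $N$ that variable is at least $c\Lambda^\beta\varepsilon^2$ when $\tau\ge\Lambda\tau_*$. It is at least $\Lambda^{\theta D/2}\varepsilon^2$ when $\tau\le\tau_*/\Lambda$. By (6), (7) and Markov's inequality, $\ln(\tau/\tau_*)$ is bounded in probability. So is $\ln(\ell/\ell_*)$, because $\Gamma/N\to1$ in probability.

Now let $D\ge5$. Call a step regular if $1\le T_j\le2$ and $|Y_{j+1}-Y_j|\le\sqrt\tau$. Under $\mathbb M$ there are at least $cN$ regular steps, except with probability $e^{-cN}$. By (5), the exceptional event has $\mathbb P$-probability at most $CR/N\to0$.

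Let $\mathcal U$ be the union of the balls of radius $r$ about the data, where $r^2=\kappa\varepsilon^2\tau_*$. When $\tau$ is comparable to $\tau_*$, a regular bridge spends mean time at least $cr^2$ within distance $r$ of its starting point. Hence
$$\mathbb E\,Q_{\rm est}(\mathcal U)=\mathbb E\,\hat Q(\mathcal U)\ge c\kappa\varepsilon^2,\qquad P(\mathcal U)\le CNr^D=C\kappa^{D/2}\varepsilon^2.$$
Since $H^2(Q_{\rm est},P)\ge\frac12Q_{\rm est}(\mathcal U)-P(\mathcal U)$, a small $\kappa$ gives the last assertion. This completes the proof of the theorem.

What remains of the curse of dimensionality? For a free field to have values at points, its propagator must be bounded, and with one derivative this requires $D<2$. For the prior (2), the rate of learning is governed by the weaker condition that the propagator be square integrable, which holds for $D<4$. Above four dimensions the estimate keeps a narrow peak at each observation. The Occam factor reduces the weight of these peaks by choosing a longer path, at the price of extra smoothing. Learning continues, but for $\beta=1$ the exponent falls from $1/(D+2)$ to $1/(2D-2)$.

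We have not determined the constants or the exact logarithmic correction in four dimensions. Nor have we treated densities that vanish, unbounded domains, or the cost of computing (1).

---

[1] W. Bialek, C. G. Callan and S. P. Strong, Phys. Rev. Lett. **77**, 4693 (1996).

[2] The representation of scalar fields by paths is due to K. Symanzik, in *Local Quantum Theory*, edited by R. Jost (Academic, 1969). The zero-component limit is due to P. G. de Gennes, Phys. Lett. A **38**, 339 (1972).

[3] M. D. Donsker and S. R. S. Varadhan, Commun. Pure Appl. Math. **28**, 1 (1975). The functional $F_\tau$ is also their device. The penalty was introduced by I. J. Good and R. A. Gaskins, Biometrika **58**, 255 (1971). It was studied as a one-dimensional field theory with $Q=\psi^2$ by T. E. Holy, arXiv:physics/9706015.

[4] Y. Yang and A. Barron, Ann. Statist. **27**, 1564 (1999). The class (4) contains a Hölder ball of densities, over which every estimator has worst-case mean squared Hellinger error at least $cN^{-2\beta/(D+2\beta)}$.

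[5] I. Nemenman and W. Bialek, arXiv:cond-mat/0009165; J. B. Kinney, arXiv:1411.5371.

[6] S. Ghosal, J. K. Ghosh and A. W. van der Vaart, Ann. Statist. **28**, 500 (2000); A. W. van der Vaart and J. H. van Zanten, arXiv:0908.3556; I. Castillo, G. Kerkyacharian and D. Picard, arXiv:1206.0459. The last two use smooth fields with a random bandwidth, in effect a random cutoff, and are minimax up to logarithms in every dimension. For $D\ge5$ their rates are thus better than those of (2).

[7] F. Camerlenghi, E. Dolera, S. Favaro and E. Mainini, arXiv:2201.12225.

[8] Ratios of sums over cycles, arising as a zero-component limit of permanental processes with a continuous kernel, are used for classification by P. McCullagh and J. Yang, Proc. ICM Madrid, Vol. III, 669 (2006), and by J. Yang, K. Miescke and P. McCullagh, arXiv:1108.4920. Sums of kernel products over the data appear as cross-validation likelihoods in C. C. Rodriguez, arXiv:physics/9712041. Priors built from a random curve blurred by added noise are studied by S. Kundu and D. B. Dunson, Biometrika **101**, 641 (2014). We know of no earlier convergence theorem for (2).

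[9] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford, 2013). The entropy inequality is $\mathbb E_{\mathbb P}F\le{\rm KL}(\mathbb P\|\mathbb M)+\ln\mathbb E_{\mathbb M}e^F$. By Bennett's inequality, a sum of independent centered variables bounded by $h$, with total variance at most $\varsigma^2$, exceeds $t$ in absolute value with probability at most $2(e\varsigma^2/ht)^{t/h}$. By McDiarmid's inequality, a function of $m$ independent variables, each able to change it by at most $h$, deviates from its mean by $t$ in a given direction with probability at most $e^{-2t^2/mh^2}$.

[10] T. van Aardenne-Ehrenfest and N. G. de Bruijn, Simon Stevin **28**, 203 (1951). For the use of permanents to count Hamiltonian cycles in dense graphs, see A. Ferber, M. Krivelevich and B. Sudakov, J. Combin. Theory B **122**, 196 (2017).

[11] A doubly stochastic $m\times m$ matrix has permanent at least $m!/m^m\ge e^{-m}$: G. P. Egorychev, Adv. Math. **42**, 299 (1981); D. I. Falikman, Math. Notes **29**, 475 (1981). A positive matrix can be written as $A'_{ij}=x_iy_jS_{ij}$ with $S$ doubly stochastic: R. Sinkhorn, Ann. Math. Statist. **35**, 876 (1964). Since $\sum B_{ij}\ln(B_{ij}/S_{ij})\ge0$, these give $\ln\operatorname{per}A'\ge-m-\sum B_{ij}\ln(B_{ij}/A'_{ij})$. Equation (15) follows from $\ln z\le z-1$.

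[12] Combining truncation with a Gaussian perturbation of the test vector is an idea we take from O. Catoni and I. Giulini, arXiv:1712.02747.
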